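# How dense is dense enough? Exact natural density thresholds for theory combination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Natural densities of spectra have been used to test whether a theory has a known combination property. We show that they support a combination method of their own, and determine exactly which densities suffice. Consider finitely many theories with disjoint signatures that share sorts in a fixed pattern. Suppose that whenever a quantifier-free formula has a model with infinite sorts, the finite sizes that can replace them have lower density at least $d>0$, measured in $\ell^p$ balls. If $d$ exceeds the threshold of the variable version of the Lovász local lemma for the pattern, then the combination has the finite model property. It is also decidable, provided the theories have computable finite spectra. At or below the threshold, both conclusions fail for some finitely axiomatized theories. The threshold does not depend on $p$. It is $1/2$ for two theories, and $(\sqrt5-1)/2$ for three two-sorted theories forming a triangle. Among symmetric norms, only the $\ell^p$ norms give the value $1/2$ for every two-theory pattern.

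## 1 Introduction

Suppose you maintain an SMT solver, and three decision procedures land on your desk. Each handles a theory with two sorts, and any two of the theories share one sort. You would like to run them together. Unfortunately, the theories are not stably infinite, so the Nelson–Oppen method [12] does not apply, and they are not shiny or gentle either.

What you do know is that their finite models are plentiful. Whenever a formula has a model with infinite sorts, at least 65% of all choices of finite sizes for those sorts work as well. You can also check any proposed finite sizes. Is that enough? And since the sizes are pairs, what should "65%" mean?

Toledo and Zohar [16] brought natural density into theory combination as a test for the hypotheses of existing methods. They treated one sort, and asked whether many-sorted spectra should be measured in boxes, in taxicab or Euclidean balls, or in some other way.

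This paper answers both of your questions. You may measure in any $\ell^p$ norm, as long as all the theories use the same one. Then 65% is enough, while 61% would not be. More generally, we prove the following for theories with disjoint signatures.

- Every pattern of shared sorts has an exact density threshold. Above it, combination preserves the finite model property, and theories with computable finite spectra have a decidable combination. At any positive density up to the threshold, there are finitely axiomatized counterexamples.
- If the density bound holds for all satisfiable formulas, as in [16], the same threshold determines when the Nelson–Oppen procedure is guaranteed to be correct for *finite* satisfiability.
- The choice of $\ell^p$ is forced. For every other symmetric norm, two theories with computable finite spectra and densities above $1/2$ can have an undecidable combination.

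Section 2 fixes the terminology. Section 3 establishes the threshold, and Section 4 treats other norms. Section 5 discusses earlier work and open questions. The main text gives proof sketches, and the appendix gives complete proofs.

## 2 Preliminaries

We write $\mathbb N^*$ for the positive integers, $[1,n]$ for $\{1,\dots,n\}$, and $x|_F$ for the restriction of a vector $x$ to the coordinates in $F$.

### 2.1 Many-sorted logic

A signature has finitely many sorts, equality on each sort, and a computable set of function and predicate symbols. Domains are non-empty.

Each theory $\mathcal T$ comes with a non-empty set $S$ of *visible* sorts, which are the ones it may share with other theories. The *size* of an interpretation is the vector in $(\mathbb N^*\cup\{\infty\})^S$ of the cardinalities of its visible sorts, with every infinite cardinal written $\infty$. The interpretation is *finite* if its size lies in $(\mathbb N^*)^S$. In all our counterexamples every sort is visible.

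The letter $\varphi$ always denotes a quantifier-free formula. Its *spectrum* $\mathrm{Spec}(\mathcal T,\varphi)$ is the set of sizes of its finite $\mathcal T$-models. For $F\subsetneq S$ and $a\in(\mathbb N^*)^F$, the *slice* at $a$ is
$$\mathrm{Spec}(\mathcal T,\varphi,a)=\{x\in(\mathbb N^*)^{S\setminus F}:(a,x)\in \mathrm{Spec}(\mathcal T,\varphi)\}.$$

### 2.2 Number theory

A *symmetric norm* is a norm $N$ on finitely supported real sequences that is invariant under permutations and sign changes of the coordinates, with $N(1,0,0,\dots)=1$. It is monotone on non-negative vectors and lies between the $\ell^\infty$ and $\ell^1$ norms.

For a finite non-empty set $S$, let $B(r)=\{x\in(\mathbb N^*)^S:N(x)\le r\}$. The *lower density* of $A\subseteq(\mathbb N^*)^S$ is
$$\underline\mu(A)=\liminf_{r\to\infty}\frac{|A\cap B(r)|}{|B(r)|}.$$
When the limit exists, we call it the *density* of $A$. With one coordinate, this is natural density. Since $|B(r)|$ has order $r^{|S|}$, the vectors with some coordinate below a fixed bound have density $0$.

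*Example 1.* The norm matters. The set $\{(x,y):x\ge2y\}$ has density $1/3$ for $\ell^1$, density $\frac2\pi\arctan\frac12$ for $\ell^2$, and density $1/4$ for $\ell^\infty$.

### 2.3 Theory combination

A theory $\mathcal T$ is **decidable** if $\mathcal T$-satisfiability of quantifier-free formulas is decidable. It has the **finite model property** if every $\mathcal T$-satisfiable $\varphi$ has a finite $\mathcal T$-model.

It has **computable finite spectra** if one can decide, given $\varphi$, $F\subseteq S$ and $a\in(\mathbb N^*)^F$, whether $\varphi$ has a $\mathcal T$-model whose size agrees with $a$ on $F$. The case $F=\emptyset$ is decidability. For one sort, this is the class of decidable theories with computable finite spectra from [13].

A **pattern** is a list $H=(S_1,\dots,S_m)$ of finite non-empty sets of sorts, with union $S$. We assume that it is connected, meaning that it does not split into two groups that share no sort. Theories $\mathcal T_1,\dots,\mathcal T_m$ *follow* $H$ if $S_i$ is the set of visible sorts of $\mathcal T_i$ and their signatures share only visible sorts and equality. Their **combination** is axiomatized by the union of their axioms, and its visible sorts are $S$.

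Sets $X_1,\dots,X_m$ of vectors indexed by $S_1,\dots,S_m$ **meet** if some vector $x$ indexed by $S$ has $x|_{S_i}\in X_i$ for all $i$.

The next lemma is the standard core of disjoint combination [12,9].

**Lemma 1.** *From a formula $\varphi$ of the combination, one can compute finitely many tuples $(\varphi_1,\dots,\varphi_m)$, with $\varphi_i$ in the signature of $\mathcal T_i$, such that the following holds for every size $x$. The formula $\varphi$ has a model of size $x$ in the combination if and only if, for one of the tuples, every $\varphi_i$ has a $\mathcal T_i$-model of size $x|_{S_i}$.*

The Nelson–Oppen procedure ignores sizes. It accepts if, for some tuple, every $\varphi_i$ is $\mathcal T_i$-satisfiable.

## 3 The density threshold for theory combination

We consider two ways of requiring that finite models be plentiful.

**Definition 1.** Let $0<d\le1$.

1. $\mathcal T$ is **$d$-dense** if $\underline\mu(\mathrm{Spec}(\mathcal T,\varphi,a))\ge d$ whenever $F\subsetneq S$, $a\in(\mathbb N^*)^F$, and $\varphi$ has a $\mathcal T$-model of size $a$ on $F$ and $\infty$ on $S\setminus F$.
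2. $\mathcal T$ is **stably $d$-dense** if $\underline\mu(\mathrm{Spec}(\mathcal T,\varphi))\ge d$ for every $\mathcal T$-satisfiable $\varphi$.

The second notion is a quantitative form of the hypothesis in [16], and it implies stable infiniteness. The first asks nothing of formulas that have only finite models. Nor does it require us to recognize such formulas.

*Example 2.* A gentle one-sorted theory is $1$-dense, since a formula with an infinite model has a cofinite spectrum. The theory over the empty signature that forbids odd sizes is both $\frac12$-dense and stably $\frac12$-dense.

The threshold comes from a question about finite probability spaces.

**Definition 2.** Fix a pattern and a vector $\mathbf d=(d_1,\dots,d_m)$. An **obstruction** for $\mathbf d$ consists of finite probability spaces $\Omega_\sigma$, for $\sigma\in S$, and sets $E_i\subseteq\prod_{\sigma\in S_i}\Omega_\sigma$ that do not meet, although each $E_i$ has product probability at least $d_i$. If there is no obstruction, $\mathbf d$ is **safe**.

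Determining the safe vectors is the variable version of the Lovász local lemma [10]. The following facts come from the discretization argument of [11,10].

**Lemma 2.** *The unsafe vectors form a closed set. An unsafe vector with algebraic coordinates has an obstruction in which all points have positive algebraic probabilities. There is a largest $\theta(H)\in[0,1]$ such that $(\theta(H),\dots,\theta(H))$ is unsafe, and it is algebraic.*

*Example 3.* If one sort belongs to all $m$ theories, then $\theta(H)=1-1/m$. Larger values are safe by the union bound. For an obstruction, make the common sort uniform on $[1,m]$, and let $E_i$ exclude the value $i$.

*Example 4.* Consider the triangle $(\{\rho,\sigma\},\{\rho,\tau\},\{\sigma,\tau\})$, and let $g=(\sqrt5-1)/2$. Let $\Omega_\rho$ be a point, and let $\sigma$ and $\tau$ be coins that show heads with probability $g$. The events "$\sigma$ is heads", "$\tau$ is heads" and "not both are heads" do not meet. Each has probability $g=1-g^2$. By [5], no obstruction does better, so $\theta(H)=g$.

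### 3.1 Sufficient conditions

**Theorem 1.** *Measure densities in $\ell^p$, where $1\le p\le\infty$. Let $\mathcal T_1,\dots,\mathcal T_m$ follow a pattern for which $\mathbf d\in(0,1]^m$ is safe.*

1. *If each $\mathcal T_i$ is $d_i$-dense, the combination has the finite model property.*
2. *If each $\mathcal T_i$ is $d_i$-dense and has computable finite spectra, the combination is decidable.*
3. *If each $\mathcal T_i$ is decidable and stably $d_i$-dense, the Nelson–Oppen procedure decides whether a quantifier-free formula has a finite model in the combination.*

*Proof (sketch).* The coordinates of a random point in an $\ell^p$ ball need not be independent. However, the weight $\exp(-\|x\|_p^p/t^p)$ is both a mixture of balls and a product over the coordinates. Dense slices that failed to meet would therefore give an obstruction. For decidability, we search for a finite model and a refutation at the same time. ∎

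*Example 5.* Let $t(e)\in\mathbb N^*\cup\{\infty\}$ be the running time, on input $e$, of a machine whose halting problem is undecidable. We extend the theory $\mathcal T_\le$ of [15]. Take one sort and nullary predicates $Q_0,Q_1,Q_2$ and $P_e$, for $e\in\mathbb N$. The axioms say that:

- $P_e$ bounds the size by $t(e)$;
- $Q_j$ excludes the finite sizes congruent to $j$ modulo $3$;
- at most one $Q_j$ holds.

Whether $t(e)\ge n$ is decidable. Also, a satisfiable conjunction of literals has a model of size $n_0$ or $n_0+1$, where $n_0$ is the least size allowed by its equalities and disequalities. So the theory has computable finite spectra, and it is clearly $\frac23$-dense.

The theory is neither stably infinite nor gentle, and one cannot decide which formulas have infinite models. Still, two disjoint copies have a decidable combination, by Theorem 1. Three copies do not, since $P_e\wedge Q_0\wedge Q_1'\wedge Q_2''$ is satisfiable exactly when $t(e)=\infty$.

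### 3.2 Necessary conditions

The failure in Example 5 occurs for every pattern, and it can be obtained with a single axiom per theory.

**Theorem 2.** *Fix any symmetric norm and any pattern. Let $\mathbf d\in(0,1]^m$ be unsafe, with algebraic coordinates. There are two families of finitely axiomatized theories that follow the pattern, in which the $i$-th theory is $d_i$-dense and has computable finite spectra, such that:*

1. *The combination of the first family is undecidable and lacks the finite model property.*
2. *In the second family, the $i$-th theory is also stably $d_i$-dense, and has the same satisfiable quantifier-free formulas as the theory with no axioms. Yet it is undecidable whether a quantifier-free formula has a finite model in the combination.*

*Proof (sketch).* We color the positive integers so that colors occur with the probabilities of an obstruction. This yields dense sets of sizes that do not meet, and Fagin's theorem turns them into spectra. One theory also simulates a machine for as many steps as one of its sorts has elements. In the first family, halting forbids large models. In the second, it permits extra sizes.

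To keep each component decidable, we index all auxiliary relations by one existentially quantified element. This element can be chosen outside the part of the model that a quantifier-free formula mentions. ∎

#### Summary

When all theories have the same density bound, the two theorems give an equivalence.

**Corollary 1.** *Fix a pattern $H$, a norm $\ell^p$ with $1\le p\le\infty$, and a real number $d\in(0,1]$. For theories following $H$, the following are equivalent.*

1. *$d>\theta(H)$.*
2. *Every combination of $d$-dense theories has the finite model property.*
3. *Every combination of $d$-dense theories with computable finite spectra is decidable.*
4. *Every combination of decidable, stably $d$-dense theories has a decidable finite satisfiability problem for quantifier-free formulas.*

*The equivalence persists if items 2–4 are restricted to finitely axiomatized theories.*

*Proof.* If $d>\theta(H)$, apply Theorem 1. Otherwise, apply Theorem 2 to the algebraic vector $(\theta(H),\dots,\theta(H))$. ∎

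Known combinatorial results now become combination theorems, as listed in Table 1. A connected simple graph stands for the pattern with one sort per vertex and one two-sorted theory per edge.

| Pattern | Threshold $\theta(H)$ | Source of the value |
|---|---|---|
| $m$ theories with a common sort | $1-1/m$ | Example 3 |
| Triangle | $(\sqrt5-1)/2$ | [5] |
| Tree with largest adjacency eigenvalue $\lambda$ | $1-1/\lambda^2$ | [11] |
| Complete bipartite graph $K_{r,s}$ | $1-1/(r+s-1)$ | [19] |
| Graph of maximum degree $\Delta\ge2$ | less than $1-1/(4(\Delta-1))$ | [6] |
| Each theory shares sorts with at most $D$ others | less than $1-1/(\mathrm e(D+1))$ | [7,1] |

*Table 1. Thresholds for some patterns.*

For instance, density $3/4$ suffices for every chain or ring of two-sorted theories, whatever its length.

## 4 Other norms

By Theorem 2, no symmetric norm gives a lower threshold than $\ell^p$. We now show that every other symmetric norm gives a strictly higher one, already for some pattern with two theories.

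**Theorem 3.** *For a symmetric norm $N$, the following are equivalent.*

1. *$N$ is the $\ell^p$ norm for some $1\le p\le\infty$.*
2. *For every $d>1/2$ and every pattern $(S_1,S_2)$, any two $d$-dense theories with computable finite spectra that follow the pattern have a decidable combination.*

*If $N$ is not an $\ell^p$ norm, then for some $d>1/2$ both families of Theorem 2 exist with $m=2$ and $d_1=d_2=d$.*

*Proof (sketch).* If adding an unconstrained coordinate changes the density of some cone, we can build two sets of density above $1/2$ that do not meet. If it never does, then all moments of certain sections of the unit ball agree. This forces $N(x,y)=N(N(x),y)$. By a theorem of Bohnenblust [3], only the $\ell^p$ norms satisfy this identity. ∎

*Example 6.* Both $\ell^1$ and $\ell^\infty$ give the threshold $1/2$ for two theories. Their average $\frac12(\|x\|_1+\|x\|_\infty)$ does not. It takes the value $(n+1)/2$ on a vector of $n$ ones, so it is not an $\ell^p$ norm.

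## 5 Related work and conclusion

We have identified the densities that guarantee a successful combination, for any number of theories and sorts. This also answers the question of [16] about how to measure many-sorted spectra, as far as symmetric norms are concerned. The $\ell^p$ densities differ on individual sets but share the same thresholds, and every other choice is worse on some pattern.

### 5.1 Related work

*Densities and combination methods.* The tests of [16] relate one-sorted densities to stable infiniteness, gentleness, witnessability and similar properties. The closest combination theorems are the one-sorted variants of gentleness of Przybocki, Toledo and Zohar [13, Section 5.4], which are based on filters. The sets of density $1$ form a filter, so the one-sorted case $d=1$ of Theorem 1 is of that kind. For $d<1$ the sets of lower density at least $d$ do not form a filter, and the number and arrangement of the theories begin to matter. The framework of [13] is developed further in [17,18]. Deriving decidability from the finite model property by two simultaneous searches is classical.

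*Undecidable combinations.* Bounding a domain by the running time of a machine is an idea of Bonacina et al. [4]. Coding the input by the orbit of a constant comes from [15]. We use both ideas in Theorem 2, where we must also prescribe the densities and keep the axiomatizations finite.

*Combinatorics and geometry.* Obstructions are studied in general by He et al. [10], and for graphs as the density Turán problem [5,11,6,19]. The values in Table 1 are taken from the cited sources. Our contribution is their exact correspondence with decidability and the finite model property. The relation between $\ell^p$ balls and exponential product measures is standard in convex geometry [14,2]. The last step in the proof of Theorem 3 is Bohnenblust's argument [3].

### 5.2 Future work: equational theories and complexity

In an equational theory, the spectrum of a conjunction of literals is closed under coordinatewise multiplication. Our counterexamples are not designed to have this property, and we do not know whether equational theories have lower thresholds on some patterns.

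Our algorithm also comes with no time bound, because a density says nothing about how soon it is approached. It would be useful to know which rates of convergence keep the combined problem in NP.

## References

1. N. Alon, J. Spencer. *The Probabilistic Method*. Wiley.
2. F. Barthe, O. Guédon, S. Mendelson, A. Naor. A probabilistic approach to the geometry of the $\ell_p^n$-ball. *Ann. Probab.* 33, 2005.
3. F. Bohnenblust. An axiomatic characterization of $L_p$-spaces. *Duke Math. J.* 6, 1940.
4. M. P. Bonacina, S. Ghilardi, E. Nicolini, S. Ranise, D. Zucchelli. Decidability and undecidability results for Nelson–Oppen and rewrite-based decision procedures. IJCAR 2006.
5. A. Bondy, J. Shen, S. Thomassé, C. Thomassen. Density conditions for triangles in multipartite graphs. *Combinatorica* 26, 2006.
6. P. Csikvári, Z. L. Nagy. The density Turán problem. *Combin. Probab. Comput.* 21, 2012.
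7. P. Erdős, L. Lovász. Problems and results on 3-chromatic hypergraphs and some related questions. In *Infinite and Finite Sets*, 1975.
8. R. Fagin. Generalized first-order spectra and polynomial-time recognizable sets. In *Complexity of Computation*, 1974.
9. P. Fontaine. Combinations of theories for decidable fragments of first-order logic. FroCoS 2009.
10. K. He, L. Li, X. Liu, Y. Wang, M. Xia. Variable version Lovász local lemma: beyond Shearer's bound. FOCS 2017.
11. Z. L. Nagy. A multipartite version of the Turán problem: density conditions and eigenvalues. *Electron. J. Combin.* 18, 2011.
12. G. Nelson, D. C. Oppen. Simplification by cooperating decision procedures. *ACM TOPLAS* 1, 1979.
13. B. Przybocki, G. V. Toledo, Y. Zohar. Characterizing sets of theories that can be disjointly combined. POPL 2026.
14. G. Schechtman, J. Zinn. On the volume of the intersection of two $L_p^n$ balls. *Proc. AMS* 110, 1990.
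15. G. V. Toledo, B. Przybocki, Y. Zohar. Being polite is not enough (and other limits of theory combination). arXiv:2505.04870.
16. G. V. Toledo, Y. Zohar. Number theory combination: natural density and SMT. arXiv:2505.16840.
17. G. V. Toledo, B. Przybocki, Y. Zohar. Bringing closure to theory combination properties. arXiv:2605.30762.
18. G. V. Toledo, Y. Zohar. Two generalizations of shininess. arXiv:2610.04228.
19. The density Turán problem for complete bipartite graphs and a counterexample to uniform star decomposition. arXiv:2612.23464.

## A Useful theorems

Besides compactness and the downward Löwenheim–Skolem theorem, we use the following two results. An *ESO sentence* has the form $\exists R_1\cdots\exists R_q\,\chi$, where the $R_j$ are relation symbols and $\chi$ is first-order. ESO sentences are closed under conjunction.

**Fagin's theorem** [8]. *An isomorphism-closed class of finite structures over a finite signature that is decidable in polynomial time is the class of finite models of an ESO sentence.*

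The many-sorted form follows by working on the disjoint union of the domains. The theorem gives no control over infinite models.

**Tarski's theorem.** *The real algebraic numbers form an elementary substructure of the ordered field $\mathbb R$.*

## B Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Put $\varphi$ in disjunctive normal form. Name subterms by fresh variables, so that every literal belongs to one signature. For each disjunct, consider every *arrangement* of its variables, that is, every way of specifying which variables of the same sort are equal. Let $\varphi_i$ consist of the literals in the signature of $\mathcal T_i$, together with the arrangement on the sorts of $\mathcal T_i$.

A model of $\varphi$ gives models of the required sizes for one of these tuples. Conversely, take such models of the $\varphi_i$. By Löwenheim–Skolem we may assume they are countable. The domains given to a shared sort then have equal cardinalities and satisfy the same arrangement. Identify them by bijections that respect the variables. The result is a model of $\varphi$ in the combination, of size $x$. ∎

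*Proof of Lemma 2.* Take an obstruction and a sort $\sigma$. The vector $(\Pr E_i)_{i\le m}$ is a convex combination of the vectors $(\Pr(E_i\mid\omega_\sigma=u))_{i\le m}$, for $u\in\Omega_\sigma$. By Carathéodory's theorem, $m+1$ of these vectors suffice. So we can shrink and reweight $\Omega_\sigma$ without changing any $\Pr E_i$, and the sets still do not meet. Repeating this for every sort gives $|\Omega_\sigma|\le m+1$ for all $\sigma$.

Only finitely many choices of the underlying sets $\Omega_\sigma$ and $E_i$ now remain. For each choice, the weights range over a product of closed simplices, and each $\Pr E_i$ is a polynomial in the weights with integer coefficients. Hence the set of unsafe vectors is closed, and it is definable without parameters in $\mathbb R$.

This set is also downward closed, and it contains the zero vector. So $\theta(H)$ exists. By Tarski's theorem it is algebraic, and every unsafe algebraic vector has an obstruction with algebraic weights. Points of weight zero can be deleted. ∎

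## C Proof of Theorem 1

Throughout this section, the norm is $\ell^p$.

**Lemma 3.** *There are probability measures $\nu_t$ on $\mathbb N^*$, for $t\in\mathbb N^*$, such that for every finite non-empty $U$ and every $A\subseteq(\mathbb N^*)^U$,*
$$\liminf_{t\to\infty}\nu_t^{\otimes U}(A)\ge\underline\mu(A).$$

*Proof.* For $p=\infty$, take the uniform measure on $[1,t]$.

For $p<\infty$, let $\nu_t(n)$ be proportional to $\exp(-(n/t)^p)$. Put $\kappa_t(r)=p\,r^{p-1}t^{-p}\exp(-(r/t)^p)$. Then $\int_0^\infty\kappa_t=1$, and
$$\prod_{\sigma\in U}\exp(-(x_\sigma/t)^p)=\int_{\|x\|_p}^\infty\kappa_t(r)\,dr.$$
Summing over $x\in A$ gives
$$\nu_t^{\otimes U}(A)=\frac1{Z_t}\int_0^\infty|A\cap B(r)|\,\kappa_t(r)\,dr,\qquad\text{where } Z_t=\int_0^\infty|B(r)|\,\kappa_t(r)\,dr.$$
Note that $Z_t=\sum_x\exp(-\|x\|_p^p/t^p)$ tends to infinity with $t$.

Let $0\le\delta<\underline\mu(A)$, and choose $R$ such that $|A\cap B(r)|\ge\delta|B(r)|$ for $r\ge R$. Then $|A\cap B(r)|\ge\delta|B(r)|-|B(R)|$ for all $r$. Hence $\nu_t^{\otimes U}(A)\ge\delta-|B(R)|/Z_t$, which tends to $\delta$. ∎

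**Lemma 4.** *Let $\mathbf d$ be safe and $\emptyset\ne U\subseteq S$. For each $i$ with $S_i\cap U\neq\emptyset$, let $A_i\subseteq(\mathbb N^*)^{S_i\cap U}$ have lower density at least $d_i$. Then some $y\in(\mathbb N^*)^U$ has $y|_{S_i\cap U}\in A_i$ for all these $i$.*

*Proof.* Suppose not, and let $\varepsilon>0$. By Lemma 3, there is a $t$ for which every $A_i$ has product probability greater than $d_i-\varepsilon$ under $\nu_t$. This remains true after conditioning $\nu_t$ on a sufficiently long interval $[1,L]$.

Use this finite space as $\Omega_\sigma$ for $\sigma\in U$, and a one-point space for $\sigma\notin U$. Let $E_i$ be the event given by $A_i$, or the whole space if $S_i\cap U=\emptyset$. This is an obstruction for $(d_1-\varepsilon,\dots,d_m-\varepsilon)$. Since the unsafe vectors form a closed set, $\mathbf d$ is unsafe, a contradiction. ∎

*Proof of Theorem 1.* Fix a tuple $(\varphi_1,\dots,\varphi_m)$ from Lemma 1. Call $x\in(\mathbb N^*\cup\{\infty\})^S$ a *common size* if every $\varphi_i$ has a $\mathcal T_i$-model of size $x|_{S_i}$.

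*Item 1.* Let $x$ be a common size. Let $U$ be its set of infinite coordinates, and suppose $U\neq\emptyset$. Whenever $S_i\cap U\ne\emptyset$, the slice of $\varphi_i$ at $x|_{S_i\setminus U}$ has lower density at least $d_i$. Lemma 4 gives finite values that can replace the coordinates in $U$. So a tuple with a common size has a finite one, and Lemma 1 gives the finite model property.

*Item 2.* We decide whether the tuple has a common size. The *$n$-truncation* of a size replaces every coordinate above $n$ by $n$. Let $Y_n$ be the set of $y\in[1,n]^S$ such that each $\varphi_i$ has a $\mathcal T_i$-model whose size has $n$-truncation $y|_{S_i}$.

The set $Y_n$ is computable from $n$. Where $y_\sigma<n$, we prescribe the size of $\sigma$. Where $y_\sigma=n$, we add to $\varphi_i$ that $n$ fresh variables of sort $\sigma$ are distinct.

Compute $Y_1,Y_2,\dots$ in turn. Reject if $Y_n$ is empty. Accept if $Y_n$ contains a vector with all coordinates below $n$. Both answers are correct.

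To prove termination, suppose no $Y_n$ is empty. Truncation maps $Y_{n+1}$ into $Y_n$. By König's lemma, there is a size $x$ whose $n$-truncation lies in $Y_n$ for every $n$. By compactness, applied to each theory separately, $x$ is a common size. By the proof of item 1 there is a finite common size, so the algorithm accepts.

*Item 3.* If every $\varphi_i$ is $\mathcal T_i$-satisfiable, then Lemma 4 with $U=S$ shows that their spectra meet. The converse is immediate. Lemma 1 finishes the proof. ∎

## D Proof of Theorem 2

Here the norm is any symmetric norm. Call $A\subseteq(\mathbb N^*)^S$ *feasible* if membership of $x$ is decidable in time polynomial in $\sum_\sigma x_\sigma$. Call $x$ *balanced* if $\max x\le(\min x)^2$. An unbalanced vector in $B(r)$ has a coordinate below $\sqrt r$, so the unbalanced vectors have density $0$.

### D.1 Coloring the integers

Let $\Omega$ be a finite probability space with positive algebraic weights $w$. Partition $[0,1)$ into consecutive half-open intervals of lengths $w(u)$, for $u\in\Omega$. Write $n=k^2+j$ with $0\le j\le2k$. Give $n$ the color $c(n)\in\Omega$ whose interval contains $j/(2k+1)$.

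This coloring is computable in polynomial time, since it only compares rationals with fixed algebraic numbers. Each block of $2k+1$ integers contains $w(u)(2k+1)+O(1)$ integers of color $u$. So $[1,n]$ contains $w(u)n+O(\sqrt n)$ of them.

**Lemma 5.** *Choose such a coloring $c_\sigma$, with weights $w_\sigma$, for each $\sigma\in S$. Let $K\subseteq[0,\infty)^S$ be bounded and convex, and let $\omega$ be a vector of colors. As $r\to\infty$, the number of $x\in(\mathbb N^*)^S\cap rK$ with $c_\sigma(x_\sigma)=\omega_\sigma$ for all $\sigma$ is*
$$\Big(\mathrm{vol}(K)\prod_\sigma w_\sigma(\omega_\sigma)+o(1)\Big)r^{|S|}.$$

*Proof.* For an axis-parallel box, multiply the one-dimensional counts. A bounded convex set is Jordan measurable, so it can be approximated from inside and outside by finite disjoint unions of boxes. ∎

### D.2 Hiding auxiliary relations

Let $\Sigma_0$ have finitely many sorts. On one distinguished sort $\sigma_0$, it has constants $\mathsf a,\mathsf b$ and a unary function $\mathsf f$. It has no other symbols.

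The *code* of a structure is the least $e\in\mathbb N$ with $\mathsf f^e(\mathsf a)=\mathsf b$, or $\infty$ if there is none. Having code $e\in\mathbb N$ is expressed by the quantifier-free sentence
$$\xi_e:\qquad \mathsf f^e(\mathsf a)=\mathsf b\ \wedge\bigwedge_{j<e}\mathsf f^j(\mathsf a)\ne\mathsf b.$$

Let $\Phi=\exists R_1\cdots\exists R_q\,\chi$ be an ESO sentence over $\Sigma_0$. For each $R_j$, introduce a predicate $R_j'$ with one extra argument of sort $\sigma_0$. Let $\chi'(y)$ result from $\chi$ by replacing every atom $R_j(\bar u)$ with $R_j'(y,\bar u)$, where $y$ is fresh. Let $\mathcal T_\Phi$ be the theory whose only axiom is $\exists y\,\chi'(y)$.

The $\Sigma_0$-reducts of the models of $\mathcal T_\Phi$ are exactly the models of $\Phi$.

**Lemma 6.** *Let $\varphi$ be a formula in the signature of $\mathcal T_\Phi$, and let $k$ be the number of its subterms plus $2$. Suppose $\varphi$ holds in some interpretation with code $e$, not necessarily a model of $\mathcal T_\Phi$. Let $x$ be a finite size with $\min x>k$, and suppose $\Phi$ holds in all $\Sigma_0$-structures of size $x$ with code $e$ or $\infty$. Then $x\in\mathrm{Spec}(\mathcal T_\Phi,\varphi)$.*

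*Proof.* Let $D$ consist of the values of $\mathsf a$, $\mathsf b$ and the subterms of $\varphi$. Add new elements to $D$ until its size is $x$, and let $y$ be a new element of sort $\sigma_0$.

Keep the values of $\mathsf a$, $\mathsf b$ and the variables of $\varphi$. Keep the predicates on tuples from $D$. Keep $\mathsf f(u)$ when both $u$ and $\mathsf f(u)$ lie in $D$, and put $\mathsf f(u)=y$ for all other $u$. Every subterm of $\varphi$ retains its value, so $\varphi$ still holds.

The new orbit of $\mathsf a$ follows the old one for as long as that stays in $D$, and afterwards remains at $y\ne\mathsf b$. So the new code is $e$ or $\infty$, and the new $\Sigma_0$-structure satisfies $\Phi$.

Interpret each $R_j'(y,\cdot)$ as the corresponding witness for $\Phi$. This conflicts with nothing chosen so far, because $y\notin D$. Complete the predicates arbitrarily. ∎

### D.3 Two ESO sentences

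The sentence $\mathrm{Bal}$ says that for all sorts $\sigma,\tau$ there is an injection from $\sigma$ into $\tau\times\tau$. Its finite models are the structures of balanced size. In any of its models, if one sort is finite then all are.

Next, fix a deterministic Turing machine whose tape is infinite to the right and whose head starts on cell $0$. On input $e\in\mathbb N$, the tape is blank except for a mark on cell $e$. On input $\infty$, it is entirely blank. Let $t(e)$ be the halting time. We choose a machine that first searches for the mark, so that $t(\infty)=\infty$, and for which $\{e\in\mathbb N:t(e)<\infty\}$ is undecidable.

The sentence $\mathrm{Run}$ asserts that the following objects exist on $\sigma_0$.

- A linear order with a least element $0$, in which each non-maximal element $u$ has an immediate successor $u+1$.
- The graph of a function $g$ with $g(0)=\mathsf a$ and $g(u+1)=\mathsf f(g(u))$.
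- A computation table indexed by pairs (time, cell). Row $0$ is the initial configuration, with a mark on the least $u$ such that $g(u)=\mathsf b$, if there is one. Row $u+1$ follows from row $u$ by the usual local rules, with missing neighbors read as blank. The halting state occurs nowhere.

Suppose $\sigma_0$ has finite size $n$. Then the code $e$ is either less than $n$ or $\infty$, and the table must list the configurations at times $0,\dots,n-1$. So $\mathrm{Run}$ holds exactly when $n\le t(e)$.

Suppose instead that $\sigma_0$ is infinite and $\mathrm{Run}$ holds. The order begins with a copy of $\mathbb N$. By induction on time, the table restricted to $\mathbb N\times\mathbb N$ is the true computation on the code $e$. So $t(e)=\infty$.

### D.4 From sets to theories

**Proposition 1.** *Fix a pattern. Let $A_i\subseteq(\mathbb N^*)^{S_i}$ be feasible sets of balanced vectors, with $\underline\mu(A_i)\ge d_i>0$, that do not meet. Suppose there are balanced $x\in(\mathbb N^*)^S$, with $\min x$ arbitrarily large, such that $x|_{S_i}\in A_i$ for all $i\ge2$. Then both families of Theorem 2 exist.*

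*Proof.* Give each $i$ its own copy of $\Sigma_0$, over the sorts $S_i$. By Fagin's theorem, there is an ESO sentence $\mathrm{In}_i$ whose finite models are the structures with size in $A_i$. There is also an ESO sentence $\mathrm{Alt}$ whose finite models are those whose size $x$ and code $e$ satisfy "$x\in A_1$ or $x_{\sigma_0}>t(e)$".

Both families consist of theories $\mathcal T_i=\mathcal T_{\Phi_i}$, with the following sentences.

| | $\Phi_1$ | $\Phi_i$ for $i\ge2$ |
|---|---|---|
| First family | $\mathrm{Bal}\wedge\mathrm{In}_1\wedge\mathrm{Run}$ | $\mathrm{Bal}\wedge\mathrm{In}_i$ |
| Second family | $\mathrm{Bal}\wedge\mathrm{Alt}$ | $\mathrm{Bal}\wedge\mathrm{In}_i$ |

Call the one theory that uses $\mathrm{Run}$ *clocked*. Since $t(\infty)=\infty$, Lemma 6 gives the following.

> $(*)$ If $\varphi$ holds in an interpretation with code $e$, then $\mathrm{Spec}(\mathcal T_i,\varphi)$ contains every $x\in A_i$ with $\min x>k$. For the clocked theory, we must also assume $x_{\sigma_0}\le t(e)$.

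*Density.* Suppose $\varphi$ has a $\mathcal T_i$-model with an infinite sort. By $\mathrm{Bal}$, all its sorts are infinite, so the slice to be examined is the whole spectrum. If the theory is clocked, the code $e$ of this model has $t(e)=\infty$. By $(*)$, the spectrum contains $A_i$ up to a set of density $0$. Thus $\mathcal T_i$ is $d_i$-dense.

For an unclocked theory, $(*)$ applies without restriction to every logically satisfiable $\varphi$. Such a theory is therefore stably $d_i$-dense, and has the same satisfiable quantifier-free formulas as the theory with no axioms.

*Computable finite spectra.* If the size of some sort is prescribed, $\mathrm{Bal}$ bounds all the others. Since the theory has a single axiom, exhaustive search decides the question.

If no size is prescribed, search for an $x^*\in A_i$ with $\min x^*>k$. One exists because $A_i$ has positive lower density. Suppose $\varphi$ has a $\mathcal T_i$-model in which $\sigma_0$ has more than $x^*_{\sigma_0}$ elements. In the clocked case, its code satisfies $t(e)\ge x^*_{\sigma_0}$. So in every case $(*)$ gives a model of size $x^*$. It therefore suffices to test the sizes $1,\dots,x^*_{\sigma_0}$ for $\sigma_0$.

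*The first combination.* It has no finite model, because the $A_i$ do not meet. By $\mathrm{Bal}$ and the connectedness of the pattern, every sort is infinite in each of its models. Consider $\xi_e$ in the signature of $\mathcal T_1$. If it is satisfiable in the combination, then $\mathrm{Run}$ gives $t(e)=\infty$.

Conversely, let $t(e)=\infty$. By $(*)$ and compactness, $\xi_e$ has a $\mathcal T_1$-model with all sorts countably infinite. Every other $\mathcal T_i$ also has such a model. Identifying the domains of shared sorts gives a model of $\xi_e$ in the combination. So the combination is undecidable and lacks the finite model property.

*The second combination.* If $t(e)=\infty$, a finite model of $\xi_e$ would have its size in $A_i$ on every $S_i$, which is impossible.

If $t(e)<\infty$, choose a balanced $x$ with $\min x>\max\{e,t(e)\}$ and $x|_{S_i}\in A_i$ for all $i\ge2$. There is a structure of size $x|_{S_1}$ with code $e$, and it satisfies $\Phi_1$. For $i\ge 2$, any structure of size $x|_{S_i}$ satisfies $\Phi_i$. Expanding these structures and identifying shared domains gives a finite model of $\xi_e$.

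Thus $\xi_e$ has a finite model exactly when $t(e)<\infty$, which is undecidable. ∎

*Proof of Theorem 2.* By Lemma 2, there is an obstruction with positive algebraic weights. Replace the sets $E_i$ by whole spaces, one at a time, for as long as the result remains an obstruction. This cannot be done for all of them. So, after renumbering, $E_2,\dots,E_m$ are satisfied by a single vector of colors $\omega\in\prod_{\sigma\in S}\Omega_\sigma$.

Take the coloring $c_\sigma$ for each $\Omega_\sigma$, and put
$$A_i=\{x\in(\mathbb N^*)^{S_i}: x\text{ is balanced and }(c_\sigma(x_\sigma))_{\sigma\in S_i}\in E_i\}.$$
These sets are feasible and do not meet. By Lemma 5, applied to the non-negative part of the unit ball, $A_i$ has density $\Pr E_i\ge d_i$.

The balanced vectors with colors $\omega$ also have positive density, so they include vectors with arbitrarily large minimum. Restrictions of balanced vectors are balanced. Hence Proposition 1 applies. ∎

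## E Proof of Theorem 3

Item 1 implies item 2 by Theorem 1 and Example 3. It remains to show that every symmetric norm $N$ either is an $\ell^p$ norm or admits the two families with some $d>1/2$.

Let $K_k=\{x\in[0,\infty)^k:N(x)\le1\}$. For $x\in K_k$, put
$$h(x)=\max\{y\ge0:N(x,y)\le1\}.$$
By monotonicity, for $y\ge 0$ we have $N(x,y)\le1$ exactly when $y\le h(x)$. Padding $x$ with zeros does not change $h(x)$.

The same formula defines a concave function on the whole unit ball, with values in $[0,1]$. So $h$ is continuous wherever $N(x)<1$. For $v\in[0,\infty)^k$ with $N(v)=1$, define
$$M_k(v)=\int_0^1h(rv)\,r^{k-1}\,dr.$$
By dominated convergence, $M_k$ is continuous.

**Case 1: $M_k$ is not constant for some $k\ge2$.** For a measurable cone $C\subseteq[0,\infty)^k$, let
$$\alpha(C)=\frac{\mathrm{vol}(C\cap K_k)}{\mathrm{vol}(K_k)},\qquad
\beta(C)=\frac{\mathrm{vol}\big((C\times[0,\infty))\cap K_{k+1}\big)}{\mathrm{vol}(K_{k+1})}.$$
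The numerator of $\beta(C)$ equals $\int_{C\cap K_k}h$.

Parametrize rays by the points $u$ of the standard simplex. Integrating along rays shows that $\alpha$ and $\beta$ are probability measures on the simplex, with continuous density functions proportional to
$$N(u)^{-k}\qquad\text{and}\qquad N(u)^{-k}\,M_k\big(u/N(u)\big),$$
respectively. Since $M_k$ is not constant, the two density functions differ. So the first exceeds the second on some small full-dimensional simplex with rational vertices. Let $C$ be the cone over that simplex, and write $\alpha=\alpha(C)$ and $\beta=\beta(C)$. Then $\alpha>\beta$.

Choose a rational $q$ with $(1-\alpha)/2<q<(1-\beta)/2$. Take a coloring $c$ with colors $1,2,3$ of weights $\frac12$, $q$ and $\frac12-q$. Define
$$P=\{x\in(\mathbb N^*)^k:(c(x_1)=1\text{ and }x\in C)\text{ or }c(x_1)=2\},$$
$$P'=\{(x,y)\in(\mathbb N^*)^{k+1}:x\notin P\}.$$
These sets are feasible and do not meet. By Lemma 5, their densities are
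$$\frac\alpha2+q>\frac12\qquad\text{and}\qquad1-\frac\beta2-q>\frac12.$$

Remove the unbalanced vectors from both sets, which leaves the densities unchanged. The second set still contains vectors with arbitrarily large minimum. Proposition 1, applied to the pattern $([1,k],[1,k+1])$, gives both families for some $d>1/2$.

**Case 2: $M_k$ is constant for every $k\ge2$.** Fix $j\ge2$ and $v\in[0,\infty)^j$ with $N(v)=1$. For each $k\ge j$, pad $v$ with zeros and compare it with $(1,0,\dots,0)$. This gives
$$\int_0^1\big(h(rv)-h(r)\big)\,r^{k-1}\,dr=0\qquad\text{for all }k\ge j,$$
where $h(r)$ is the value of $h$ on the one-coordinate vector $r$.

So the bounded function $r^{j-1}(h(rv)-h(r))$ is orthogonal to every polynomial on $[0,1]$, and it vanishes almost everywhere. By continuity, $h(x)=h(N(x))$ for every non-negative $x$ with $N(x)<1$.

Now let $x$ be a non-negative vector and $y\ge0$. If either $N(x,y)$ or $N(N(x),y)$ is less than $1$, then $N(x)<1$, and so the other one is at most $1$. By homogeneity,
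$$N(x,y)=N(N(x),y).$$

We finish with Bohnenblust's argument [3]. For $s,s'\ge0$, put $s\circ s'=N(s,s')$. The last identity and the symmetry of $N$ show that $\circ$ is associative and that $N(x_1,\dots,x_k)=x_1\circ\dots\circ x_k$.

Let $L(n)$ be the norm of a vector of $n$ ones. Then $L$ is non-decreasing, and
$$L(n)\circ L(n')=L(n+n'),\qquad L(nn')=L(n)L(n').$$
Comparing powers of $n$ with powers of $2$ gives $L(n)=n^\gamma$, where $\gamma=\log_2L(2)\in[0,1]$.

If $\gamma=0$, then $\|x\|_\infty\le N(x)\le L(k)\|x\|_\infty=\|x\|_\infty$ for all $x\in\mathbb R^k$. So $N$ is the $\ell^\infty$ norm.

If $\gamma>0$, put $p=1/\gamma$. The identity $n^\gamma\circ n'^\gamma=(n+n')^\gamma$ says that $N$ agrees with $\ell^p$ on the vectors $(n^\gamma,n'^\gamma)$. Their positive multiples are dense in the quadrant, so $s\circ s'=(s^p+s'^p)^{1/p}$ for all $s,s'\ge0$. Hence $N$ is the $\ell^p$ norm. ∎
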